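# A short proof of the convergence rate of the structured graphical lasso, with a correction for growing models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The structured graphical lasso estimates a sparse Gaussian concentration matrix whose entries are tied by equality constraints. Vinciotti, Augugliaro, Abbruzzo and Wit (2016) state a convergence rate for it when the eigenvalues of the covariance matrix are bounded away from zero and infinity. We give a short, self-contained proof from the optimality conditions and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, with no Taylor expansion, localization argument or maximal inequality. For a fixed model, this proves their theorem exactly as stated. For models that grow with the sample size, we show that the statement is false without further conditions. When the rate tends to zero and the tuning parameter is at most of the prescribed order, we prove that the rate holds in Frobenius norm if and only if it holds for the soft-thresholded sampling error, and we give an explicit sufficient condition.

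## 1 Introduction

Gaussian graphical models describe a network through the non-zero entries of a concentration matrix. In time-course genomic studies this matrix is large and replicates are few, so additional structure is needed. Sparsity can be obtained from an $\ell_1$-penalty (Friedman et al., 2008), and persistence over time can be expressed by equality constraints (Højsgaard and Lauritzen, 2008; Wit and Abbruzzo, 2015). The structured graphical lasso, or sglasso, of Vinciotti et al. (2016) combines the two. Their Theorem 1 gives its rate of convergence.

Their proof follows Rothman et al. (2008). It expands the log-determinant, bounds the diagonal and off-diagonal noise separately, and examines the objective on a small sphere around the truth. Later proofs for the ordinary graphical lasso also pass from local curvature to a global conclusion. Rigollet and Hütter (2023) treat large and small errors separately, and Sun et al. (2017) construct an intermediate point. The closest argument to ours is that of Loh and Wainwright (2015), who pair the first-order conditions with the estimation error. They use one curvature inequality inside the unit ball and deduce a second one outside it.

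In this paper, we use the same pairing but evaluate it exactly. One matrix identity gives an inequality valid for errors of every size, so the Hessian and the local-to-global step both disappear. The noise enters through a single sum of squares, and it is enough to bound its expectation. Diagonal and off-diagonal parameters are treated alike.

The ingredients have precedents. Our inequality (7) is a version, for the log-determinant, of the gradient inequality for self-concordant functions (Nesterov, 2004, Theorem 4.1.7). Lyu et al. (2026, Lemma D.1) use optimality conditions and monotonicity to compare two graphical lasso fits. Our noise term is the counterpart of the noise barrier that Bellec (2018) defines for penalized regression, and the failure of the lasso under too small a penalty is known from that paper and from Sun and Zhang (2013). The proofs below do not rely on any of these results.

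The argument also shows that the published theorem needs a correction when the model is allowed to grow. In Section 2, we define the estimator and prove the theorem, unchanged for fixed models and corrected for growing ones. In Section 3, we check the conditions in several cases and give two counterexamples showing that they cannot be omitted.

## 2 Structured Gaussian graphical model

### 2.1 The $\ell_1$-penalized estimator

Let $y_1,\dots,y_N$ be independent $K$-dimensional $\mathcal N(0,\Sigma^\star)$ vectors, and let $S=N^{-1}\sum_i y_iy_i^\top$. The model is specified by non-zero symmetric matrices $T_1,\dots,T_M$ with entries in $\{0,1\}$ and disjoint supports. Writing $w_m$ for the number of ones in $T_m$, we set

$$
\Theta=\sum_{m=1}^M\theta_mT_m,\qquad\text{so that}\qquad \|\Theta\|_F^2=\sum_{m=1}^M w_m\theta_m^2\ \ge\ \|\theta\|_2^2. \tag{1}
$$

The true concentration matrix $\Theta^\star=(\Sigma^\star)^{-1}$ is assumed to have this form, with parameter $\theta^\star$. For $\rho>0$, the sglasso estimator $\hat\theta$ minimizes

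$$
F(\Theta)=\operatorname{tr}(S\Theta)-\log\det\Theta+\rho\sum_{m=1}^M w_m|\theta_m| \tag{2}
$$

over the open set of $\theta$ for which $\Theta$ is positive definite. The function $F$ is strictly convex. Its sublevel sets are compact, because $F\ge\sum_j(\rho\lambda_j-\log\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $\Theta$. Hence $\hat\theta$ exists and is unique. We write $\hat\Theta$ for the corresponding matrix and $\hat\Sigma=\hat\Theta^{-1}$.

The scaling in (2) is the one used in the proof of Vinciotti et al. (2016). Their displayed definition has a factor $N/2$ in the likelihood, which amounts to replacing $\rho$ by $2\rho/N$. Theorem 1 below allows either value.

### 2.2 Asymptotic properties

Let $\mathscr S=\{m:\theta_m^\star\ne0\}$ and $s=\sum_{m\in\mathscr S}w_m$. Let $D$ index the diagonal matrices $T_m$, and let $O$, assumed non-empty, index the others. Denote by $V_m$ the set of non-zero rows of $T_m$, and put

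$$
v=\max_{m\in O}|V_m|,\qquad \overline K=v\vee\max_{m\in D}w_m,\qquad r_N=\frac{(K+s)\log\overline K}{N}.
$$

Note that $2\le v\le\overline K\le K$. We assume throughout that, for positive constants $\underline k$ and $\overline k$ independent of $N$,

$$
\underline k\le\lambda_{\min}(\Sigma^\star)\le\lambda_{\max}(\Sigma^\star)\le\overline k. \tag{3}
$$

The published theorem asserts that $\|\hat\theta-\theta^\star\|_2=O_p(\sqrt{r_N})$ when (3) holds and $\rho\asymp\sqrt{\log v/N}$. Its proof aims at the stronger bound in Frobenius norm and takes $r_N\to0$. The statement does not say whether the model may depend on $N$. We allow it to, and call the model *fixed* if $K$, the $T_m$ and $\theta^\star$ do not depend on $N$.

To measure the noise, we average the sampling error over the support of each $T_m$ and soft-threshold the result:

$$
\xi_m=\frac{\operatorname{tr}\{(S-\Sigma^\star)T_m\}}{w_m},\qquad u_m=(|\xi_m|-\rho)_+,\qquad U=\Big(\sum_{m=1}^M w_mu_m^2\Big)^{1/2}.
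$$

**Theorem 1.** *Assume (3), $r_N\to0$ and $0<\rho=O\big(\sqrt{\log\overline K/N}\big)$. Then*

$$
\|\hat\theta-\theta^\star\|_2\le\|\hat\Theta-\Theta^\star\|_F=O_p\left(\sqrt{\frac{(K+s)\log\overline K}{N}}\right) \tag{4}
$$

*holds if and only if $U=O_p(\sqrt{r_N})$. A sufficient condition is*

$$
\sum_{m=1}^M\exp\left(-\frac{N\rho^2w_m}{8\overline k^2}\right)=O\big((K+s)\log\overline K\big). \tag{5}
$$

*For a fixed model, both $r_N\to0$ and (5) hold automatically.*

*Proof.* Put $\delta=\hat\theta-\theta^\star$, $\Delta=\hat\Theta-\Theta^\star$, $x=\|\Delta\|_F$ and $R=U+2\rho\sqrt s$.

*Step 1: the error bound.* The optimality conditions for (2) are $\operatorname{tr}\{(S-\hat\Sigma)T_m\}+\rho w_mz_m=0$, where $|z_m|\le1$ and $z_m\hat\theta_m=|\hat\theta_m|$. Equivalently,

$$
g_m:=\frac{\operatorname{tr}\{(\Sigma^\star-\hat\Sigma)T_m\}}{w_m}=-\xi_m-\rho z_m.
$$

If $m\notin\mathscr S$, then $z_m\delta_m=|\delta_m|$, so $g_m\delta_m\le u_m|\delta_m|$. If $m\in\mathscr S$, we use $|g_m|\le u_m+2\rho$. Summing and applying the Cauchy–Schwarz inequality with (1),

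$$
\operatorname{tr}\{(\Sigma^\star-\hat\Sigma)\Delta\}=\sum_m w_mg_m\delta_m\le Rx. \tag{6}
$$

On the other hand, $\Sigma^\star-\hat\Sigma=\Sigma^\star\Delta\hat\Sigma$ and $\lambda_{\max}(\hat\Theta)\le\underline k^{-1}+x$. Therefore

$$
\operatorname{tr}\{(\Sigma^\star-\hat\Sigma)\Delta\}=\big\|(\Sigma^\star)^{1/2}\Delta\hat\Sigma^{1/2}\big\|_F^2\ge\frac{\underline k\,x^2}{\underline k^{-1}+x}. \tag{7}
$$

Together these give $\underline k^2x\le R(1+\underline kx)$, and so

$$
x\le 2R/\underline k^2\qquad\text{whenever }R\le\underline k/2. \tag{8}
$$

If $U=O_p(\sqrt{r_N})$, then $R=O_p(\sqrt{r_N})=o_p(1)$, and (8) gives (4).

*Step 2: the size of $U$.* Fix $m$, and let $a_1,\dots,a_K$ be the eigenvalues of $(\Sigma^\star)^{1/2}T_m(\Sigma^\star)^{1/2}/(\overline k\sqrt{w_m})$. By (3), $\sum_ja_j^2\le1$. Diagonalizing this matrix gives

$$
Z:=\frac{\sqrt{Nw_m}}{2\overline k}\,\xi_m=\frac1{2\sqrt N}\sum_{i=1}^N\sum_{j=1}^K a_j(G_{ij}^2-1),
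$$

with independent standard normal $G_{ij}$. Thus $EZ^2\le1/2$, and

$$
EU^2\le\sum_m w_mE\xi_m^2\le 2\overline k^2M/N. \tag{9}
$$

By Markov's inequality, this already proves (4) for a fixed model.

For a growing model we retain the threshold. When $|b|\le1/4$,

$$
\log Ee^{b(G_{ij}^2-1)}=-b-\tfrac12\log(1-2b)\le2b^2.
$$

Hence $Ee^{\pm hZ}\le e^{h^2/2}$ for $0\le h\le\sqrt N/2$. Take $t=\rho\sqrt{Nw_m}/(2\overline k)$ and $h=\min(t,\sqrt N/2)$. If $h\ge1$, then $y_+^2\le e^{hy}$ for all real $y$, so

$$
E(|Z|-t)_+^2\le2e^{h^2/2-ht}\le2e^{-h^2/2}.
$$

If $h<1$, the last bound still holds, because $EZ^2\le1/2$. Since $w_mu_m^2=(4\overline k^2/N)(|Z|-t)_+^2$, summing over $m$ yields

$$
EU^2\le\frac{8\overline k^2}{N}\left\{\sum_{m=1}^M\exp\left(-\frac{N\rho^2w_m}{8\overline k^2}\right)+Me^{-N/8}\right\}.
$$

Now $r_N\to0$ implies $M\le K^2=o(N^2)$, so $Me^{-N/8}\to0$. Under (5) we therefore have $EU^2=O(r_N)$, and hence $U=O_p(\sqrt{r_N})$.

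*Step 3: the converse.* We have $u_m\le|g_m|$, and $g_m$ is the average of the entries of $\Sigma^\star-\hat\Sigma$ over the support of $T_m$. Thus $U\le\|\Sigma^\star-\hat\Sigma\|_F=\|\Sigma^\star\Delta\hat\Sigma\|_F$. Since $\lambda_{\min}(\hat\Theta)\ge\overline k^{-1}-x$,

$$
U\le2\overline k^2x\qquad\text{whenever }x\le1/(2\overline k). \tag{10}
$$

As $r_N\to0$, (4) therefore implies $U=O_p(\sqrt{r_N})$. □

Step 1 alone replaces the whole deterministic part of the published proof. That proof works on an event where the entries of $S-\Sigma^\star$ are bounded in absolute value by $\rho$ on the supports indexed by $O$, and by $C\sqrt{\log\overline K/N}$ on those indexed by $D$. On this event $U^2\le C^2K\log\overline K/N$, so (8) gives the rate at once.

The gap in the published proof concerns the probability of that event. A concentration bound for one support is used for all supports simultaneously, with no allowance for their number. Condition (5) accounts for this number.

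## 3 The conditions for growing models

### 3.1 Cases in which the rate holds

Assume (3) and $r_N\to0$. Take the published tuning $\rho\asymp\sqrt{\log v/N}$, and let $c>0$ satisfy $\rho\ge c\sqrt{\log v/N}$. Then (5), and hence the published rate, holds in each of the following cases.

i. *Few parameters.* It suffices that $M=O((K+s)\log\overline K)$, since each term in (5) is at most one.

ii. *Many parameters with enough sharing.* Let $w=\min_{m\in O}w_m\ge2$. If $|O|\le Kv^{c^2w/(8\overline k^2)}$, then $D$ and $O$ each contribute at most $K$ to the sum in (5). In particular, this applies when $|O|\le v^A$ for a constant $A$ and $c^2\ge4A\overline k^2$.

iii. *Factorial models.* Consider $p\ge2$ genes at $T\ge2$ time points, with unit effects at lags zero and one and zeros elsewhere, as in the application of Vinciotti et al. (2016). Here $K=pT$, $v=2T$, $w=2(T-1)\ge T$ and $|O|\le2p^2\le Kp$. By case ii, it suffices that $\log p\le c^2T\log(2T)/(8\overline k^2)$.

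There is also a version with no restriction on the constraints. The proof uses only $\overline K\ge2$, so Theorem 1 remains true with $K$ in place of $\overline K$ throughout. Take $\rho=c\sqrt{\log K/N}$ with a constant $c\ge2\overline k$. The sum in (5) is then at most $K+K^2\cdot K^{-1}=2K$. Consequently, under (3) and $(K+s)\log K=o(N)$, every model of the form (1) satisfies

$$
\|\hat\Theta-\Theta^\star\|_F=O_p\left(\sqrt{(K+s)\log K/N}\right).
$$

This is the rate obtained by Rothman et al. (2008) without equality constraints.

### 3.2 Two counterexamples

Both examples use the unconstrained model, with one parameter for each diagonal entry and each symmetric pair of off-diagonal entries. Then $v=\overline K=2$ and $w_m\le2$, so $\|\hat\theta-\theta^\star\|_2\ge x/\sqrt2$, where again $x=\|\hat\Theta-\Theta^\star\|_F$. We let $K\to\infty$ and $N=K^2$.

**Example 1: the published statement can fail although $r_N\to0$.** Let $\Sigma^\star=I$ and $0<\rho\le c/\sqrt N$, for any constant $c$. This includes the published tuning under either scaling of the likelihood. Here $s=K$ and $r_N=(2\log2)/K\to0$.

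Let $Q$ be the proportion of pairs $i\ne j$ with $\sqrt N|S_{ij}|>c+1$. By the central limit theorem, $EQ\to q=P(|G|>c+1)>0$, where $G$ is standard normal. Since $Q\le1$, it follows that $\liminf P(Q>q/2)\ge q/2$. On the event $Q>q/2$,

$$
U^2\ge QK(K-1)/N\ge q/4,
$$

and (10), with $\overline k=1$, gives $x\ge\min(U,1)/2\ge\sqrt q/4$. Thus $\hat\theta$ is not even consistent in Euclidean norm.

**Example 2: $r_N\to0$ cannot be weakened to $r_N=O(1)$, even under (5).** Let $K=3^n\ge81$, index the coordinates by $a,b\in\{0,1,2\}^n$, and put

$$
H_{ab}=K^{-1/2}\cos(2\pi\,a^\top b/3),\qquad \Theta^\star=2I+H,\qquad \rho=16/\sqrt N=16/K.
$$

The symmetric matrix $H$ is the real part of a unitary Fourier matrix, so its operator norm is at most one. Hence (3) holds with $\underline k=1/3$ and $\overline k=1$. All entries of $\Theta^\star$ are non-zero, so $s=K^2$, condition (5) holds, and $r_N\to\log2$.

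Let $\tau=1/(2\sqrt K)$, and let $J=\mathbf 1\mathbf 1^\top$ be the matrix of ones. Exactly $2K(K-1)/3$ entries of $H$ equal $-\tau$. At least $2K(K-1)/3-K\ge5K^2/8$ of them lie off the diagonal. Adding $\tau J$ to $\Theta^\star$ therefore lowers the penalty by at least $\rho\tau K^2/4=4\tau K$, and it does not increase $-\log\det\Theta$.

The trace term increases by $\tau\mathbf 1^\top S\mathbf 1$. This is at most $2\tau K$ with probability tending to one, because $\mathbf 1^\top S\mathbf 1$ is distributed as $(\mathbf 1^\top\Sigma^\star\mathbf 1)\chi_N^2/N$. On this event,

$$
F(\hat\Theta)-F(\Theta^\star)\le F(\Theta^\star+\tau J)-F(\Theta^\star)\le-2\tau K=-\sqrt K.
$$

Convexity of $-\log\det$ and the Cauchy–Schwarz inequality give the opposite bound

$$
F(\hat\Theta)-F(\Theta^\star)\ge\operatorname{tr}\{(S-\Sigma^\star)\Delta\}-\rho\sum_{i,j}|\Delta_{ij}|\ge-\big(\|S-\Sigma^\star\|_F+16\big)x.
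$$

In the unconstrained model $\|S-\Sigma^\star\|_F^2=\sum_mw_m\xi_m^2$, whose expectation is at most $2$ by (9). Hence $x\to\infty$ in probability, and so does $\|\hat\theta-\theta^\star\|_2$, while $r_N$ stays bounded.

## 4 Conclusions

Under the eigenvalue bounds (3), the error of the sglasso estimator is controlled by the two inequalities (6) and (7). For a fixed model, a variance calculation then gives the theorem of Vinciotti et al. (2016). For growing models, that theorem does not hold in general. With the published tuning and $r_N\to0$, its Frobenius-norm form holds exactly when $U=O_p(\sqrt{r_N})$, and condition (5) is an explicit way to verify this.

## References

Bellec, P. C. (2018): "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

Friedman, J., T. Hastie, and R. Tibshirani (2008): "Sparse inverse covariance estimation with the graphical lasso," *Biostatistics*, 9, 432–441.

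Højsgaard, S. and S. Lauritzen (2008): "Graphical Gaussian models with edge and vertex symmetries," *J. Roy. Statist. Soc. Ser. B*, 70, 1005–1027.

Loh, P.-L. and M. J. Wainwright (2015): "Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima," *Journal of Machine Learning Research*, 16, 559–616.

Lyu, Z., M. Kolar, and B. Aragam (2026): "Fast and consistent structure learning in graphical models via approximate cross-validation," arXiv:2611.30822.

Nesterov, Y. (2004): *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer.

Rigollet, P. and J.-C. Hütter (2023): *High-Dimensional Statistics*, lecture notes, arXiv:2310.19244.

Rothman, A., P. J. Bickel, E. Levina, and J. Zhu (2008): "Sparse permutation invariant covariance estimation," *Electron. J. Stat.*, 2, 494–515.

Sun, Q., K. M. Tan, H. Liu, and T. Zhang (2017): "Graphical nonconvex optimization for optimal estimation in Gaussian graphical models," arXiv:1706.01158.

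Sun, T. and C.-H. Zhang (2013): "Sparse matrix inversion with scaled Lasso," *Journal of Machine Learning Research*, 14, 3385–3418.

Vinciotti, V., L. Augugliaro, A. Abbruzzo, and E. C. Wit (2016): "Model selection for factorial Gaussian graphical models with an application to dynamic regulatory networks," *Statistical Applications in Genetics and Molecular Biology*, 15, 193–212.

Wit, E. and A. Abbruzzo (2015): "Factorial graphical models for dynamic networks," *Network Science*, 3, 37–57.
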